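\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\intH}{\int_{\mathcal H}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}

\title{The limiting metric MDS embedding\\by minimizing a parabola}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Metric multidimensional scaling (MDS) places points in the plane so that their distances match given targets. When all targets are equal, the optimal distribution of points is an explicit density on a disk. The existing proofs of this theorem use potential theory, the Wiener--Hopf technique, or special functions. Here we give an elementary proof that fits on a page. We write the MDS loss as an integral over half-planes, in which each half-plane contributes a quadratic polynomial in its own mass. Minimizing each polynomial separately gives the optimal value, the optimal distribution, and its uniqueness. The same formula yields the perturbation bound of Damrich and Kobak with the same constants, and the method extends to higher embedding dimensions.
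\end{abstract}

\section{Introduction}

Metric multidimensional scaling (MDS) \citep{borg2005} represents $n$ objects by points whose pairwise distances fit given dissimilarities in the least-squares sense. High-dimensional noise makes all dissimilarities nearly equal, so it is natural to ask what MDS returns when they are exactly equal. In the continuous limit the answer is a disk of radius $\pi/4$ whose density grows towards the rim \citep{mattner1992,buja1994}. \citet{damrich2026} built their account of the curse of dimensionality for metric MDS on this result, which is their Theorem~1, and extended it to finite, noisy inputs.

Their proof has eight steps. It shows that the loss is strictly convex, derives the Karush--Kuhn--Tucker (KKT) conditions, takes a solution from Riesz potential theory, and verifies it outside the disk with a maximum principle and a differential inequality. Here we show that a change of variables makes all of this unnecessary. If a distribution is described by the masses that it gives to half-planes, then the loss contains no interaction between different half-planes.

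This note contains:
\begin{enumerate}
\item an elementary proof of the full limiting theorem (Appendix~\ref{app:main});
\item a short derivation of the perturbation bound from the same formula (Appendix~\ref{app:finite});
\item an extension of the argument to embedding dimensions $p\ge3$ (Appendix~\ref{app:higher}).
\end{enumerate}
The statements are known, and the contribution lies in the proofs. Appendix~\ref{app:main} does not depend on the other two appendices.

\section{Related Work}
\label{sec:related}

In statistics, the one-dimensional problem goes back to \citet{plackett1947}. \citet{buja1994} solved it in every dimension. They first proved that the optimum is spherically symmetric and then treated the planar case with the Wiener--Hopf technique. \citet{mattner1992} found the result independently, and \citet{damrich2026} describe their own proof as an expanded form of his.

In the study of interaction energies, the theorem is a special case of results of \citet{carrillo2023} and \citet[Theorem~2]{frank2023}. These combine convexity with a verification of the Euler--Lagrange conditions, in the latter case through hypergeometric functions. \citet{hertrich2022} met the same problem in gradient flows and noted that the optima in dimensions one and two are projections of the uniform measure on a sphere. \citet{carrillo2022} used one-dimensional projections to verify the Euler--Lagrange conditions for singular anisotropic kernels.

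The closest work that we know is \citet[Remark~4.3]{cozzi2026}. They state, without proof and for a different purpose, a formula for the sliced Wasserstein distance $SW_2$ to the measure with uniform projections. After rescaling, and in the notation below, it reads $S[\rho]-S^*=4\,SW_2^2(\rho,\rho^*)$ for centered $\rho$, so it also implies the theorem. To prove the theorem this way, one solves the optimal transport problem on each line and rewrites the mean distance in terms of quantile functions. Our proof shares with this route the averaging over directions and the uniform projections of $\rho^*$. It needs neither transport nor quantiles, because the only optimization is over a single real number. It also directly controls the energy distance, in which the perturbation bound is stated.

Our ingredients are classical. Measuring a segment by the lines that cross it is due to \citet{crofton1868}. Formulas of this kind relate sums of distances to squared discrepancies \citep{stolarsky1973,alexander1990} and express the energy distance through half-spaces \citep{baringhaus2004}. The uniformity of the projections is Archimedes' hat-box theorem, and the uniqueness step is the argument of \citet{cramer1936}. The step that we have not seen elsewhere is to write the variance as an integral over the same half-planes and then minimize under the integral sign.

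\section{Background}

\paragraph{Notation}
We write $\mathcal P(\R^p)$ for the Borel probability measures on $\R^p$ and call a measure \emph{centered} if its mean is zero. Throughout, $a_+=\max(a,0)$ and $R=\pi/4$.

\paragraph{Metric MDS}
Given dissimilarities $D_{ij}$, metric MDS minimizes the stress $\sum_{i<j}(\norm{z_i-z_j}-D_{ij})^2$ over points $z_1,\dots,z_n$. For unit dissimilarities, the continuous counterpart of the stress per pair is
\begin{equation}
S[\rho]=\E\big[(\norm{X-Y}-1)^2\big]\in[0,\infty],
\end{equation}
where $X$ and $Y$ are independent with law $\rho$.

\paragraph{Energy distance}
For independent $X,X'\sim\mu$ and $Z,Z'\sim\nu$ with finite first moments, the squared energy distance \citep{szekely2013} is
\begin{equation}
D_E^2(\mu,\nu)=2\E\norm{X-Z}-\E\norm{X-X'}-\E\norm{Z-Z'}.
\end{equation}
We use only this definition.

\paragraph{Textbook facts}
Besides the Fubini--Tonelli theorem, the main proof quotes one result: a probability measure on $\R^p$ is determined by its characteristic function $\xi\mapsto\E e^{i\xi^\top X}$, which is continuous \citep[Section~29]{billingsley1995}.

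\section{The stress decouples over half-planes}

\begin{theorem}[Limiting embedding; \citealp{mattner1992,buja1994}]
\label{thm:main}
The minimum of $S$ over $\mathcal P(\R^2)$ equals $S^*=1-\pi^2/12$. It is attained exactly by the translates of the centered measure with density
\begin{equation}
\rho^*(x)=\frac{2}{\pi^2\sqrt{R^2-\norm{x}^2}}\quad\text{for }\norm{x}<R=\frac\pi4,
\qquad \rho^*(x)=0\quad\text{otherwise}.
\end{equation}
\end{theorem}

The complete proof is in Appendix~\ref{app:main}. Its idea is to take a line with normal direction $\theta$ at distance $t$ from the center of mass, and to record the mass $m=m(\theta,t)$ lying beyond it. The line separates two independent points with probability $2m(1-m)$, and the second moment is linear in $m$. This leads to
\[
S[\rho]=1+2\int_0^{2\pi}\!\!\int_0^\infty\Big[m^2-\Big(1-\frac tR\Big)m\Big]\,dt\,d\theta .
\]
The bracket is a parabola in $m$. Over $m\ge0$ it is smallest at $\frac12(1-t/R)_+$, and these are the masses of $\rho^*$.

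The amount by which the parabolas exceed their minima controls the energy distance to $\rho^*$. This gives the finite-sample version of the theorem.

\begin{proposition}[Perturbation bound; \citealp{damrich2026}]
\label{prop:finite}
Let $n\ge2$, let $D_{ij}=1+\varepsilon_{ij}$ for $i<j$, and let $\Delta$ be the root mean square of these $\varepsilon_{ij}$. Let $\mu$ be the empirical measure of a global minimizer of the stress in $\R^2$, translated to have mean zero. Then
\begin{equation}
D_E^2(\mu,\rho^*)\le\frac{\pi^2}{24n}+2\sqrt{S^*}\,\Delta+2\Delta^2 .
\end{equation}
\end{proposition}

We prove this in Appendix~\ref{app:finite}.

\medskip
\noindent\fbox{\parbox{\dimexpr\linewidth-2\fboxsep-2\fboxrule}{%
\textbf{Why a disk:} Every half-plane has its own optimal mass, which falls linearly from $1/2$ to $0$ as its boundary moves from the center to distance $\pi/4$. Exactly one distribution has all of these masses at once.}}

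\section{Half-spaces also handle higher embedding dimensions}

For $p\ge4$, no measure on $\R^p$ projects to the same uniform distribution in every direction \citep[Remark~4.3]{cozzi2026}, so the parabolas cannot all be minimized together. One application of Jensen's inequality deals with this (Appendix~\ref{app:higher}).

\begin{proposition}[Higher dimensions; \citealp{buja1994}]
\label{prop:higher}
Let $p\ge3$, and let $\gamma$ be the mean distance between two independent uniform points on the unit sphere of $\R^p$. The minimum of $S$ over $\mathcal P(\R^p)$ equals $1-\gamma^2/2$. It is attained exactly by the uniform measures on spheres of radius $\gamma/2$.
\end{proposition}

\section{Discussion}

Each part of the potential-theoretic proof has an elementary counterpart in ours. Strict convexity of $S$, which \citet{damrich2026} obtain from Schoenberg's theorem, becomes strict convexity of $m^2$. The KKT condition on the disk becomes the formula for the vertex of a parabola. The condition outside the disk, whose verification takes five sub-steps, becomes the fact that a mass cannot be negative. The Riesz equilibrium formula is replaced by one arcsine integral, and the potential of $\rho^*$ is never computed. The radius $\pi/4$ and the value $S^*$ appear before any candidate density is written down.

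\paragraph{Future work}
The decoupling uses that the distance enters the loss through its first and second powers only. We do not know whether other losses, such as weighted versions of the stress, admit an equally direct treatment.

\subsection*{AI use statement}
This note, including its proofs, was written by an AI model (Claude).

\begin{thebibliography}{99}

\bibitem[Alexander(1990)]{alexander1990}
R.~Alexander. Geometric methods in the study of irregularities of distribution. \emph{Combinatorica}, 10:115--136, 1990.

\bibitem[Baringhaus and Franz(2004)]{baringhaus2004}
L.~Baringhaus and C.~Franz. On a new multivariate two-sample test. \emph{Journal of Multivariate Analysis}, 88:190--206, 2004.

\bibitem[Billingsley(1995)]{billingsley1995}
P.~Billingsley. \emph{Probability and Measure}. Wiley, 3rd edition, 1995.

\bibitem[Borg and Groenen(2005)]{borg2005}
I.~Borg and P.~J.~F. Groenen. \emph{Modern Multidimensional Scaling}. Springer, 2nd edition, 2005.

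\bibitem[Buja et~al.(1994)]{buja1994}
A.~Buja, B.~F. Logan, J.~A. Reeds, and L.~A. Shepp. Inequalities and positive-definite functions arising from a problem in multidimensional scaling. \emph{The Annals of Statistics}, 22:406--438, 1994.

\bibitem[Carrillo and Shu(2022)]{carrillo2022}
J.~A. Carrillo and R.~Shu. Global minimizers of a large class of anisotropic attractive-repulsive interaction energies in 2D. arXiv:2202.09237, 2022.

\bibitem[Carrillo and Shu(2023)]{carrillo2023}
J.~A. Carrillo and R.~Shu. From radial symmetry to fractal behavior of aggregation equilibria for repulsive-attractive potentials. \emph{Calculus of Variations and Partial Differential Equations}, 62, 2023.

\bibitem[Cozzi and Santambrogio(2026)]{cozzi2026}
G.~Cozzi and F.~Santambrogio. $\lambda$-geodesic convexity of the squared sliced-Wasserstein distance. arXiv:2610.20972, 2026.

\bibitem[Cram\'er and Wold(1936)]{cramer1936}
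H.~Cram\'er and H.~Wold. Some theorems on distribution functions. \emph{Journal of the London Mathematical Society}, 11:290--294, 1936.

\bibitem[Crofton(1868)]{crofton1868}
M.~W. Crofton. On the theory of local probability. \emph{Philosophical Transactions of the Royal Society of London}, 158:181--199, 1868.

\bibitem[Damrich and Kobak(2026)]{damrich2026}
S.~Damrich and D.~Kobak. Stochastic non-metric MDS for noisy high-dimensional data. arXiv:2611.28985, 2026.

\bibitem[Frank and Matzke(2023)]{frank2023}
R.~L. Frank and R.~W. Matzke. Minimizers for an aggregation model with attractive-repulsive interaction. arXiv:2307.13769, 2023.

\bibitem[Hertrich et~al.(2022)]{hertrich2022}
J.~Hertrich, M.~Gr\"af, R.~Beinert, and G.~Steidl. Wasserstein steepest descent flows of discrepancies with Riesz kernels. arXiv:2211.01804, 2022.

\bibitem[Mattner(1992)]{mattner1992}
L.~Mattner. Extremal problems for probability distributions: a general method and some examples. In \emph{Stochastic Inequalities}, IMS Lecture Notes--Monograph Series 22, 1992.

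\bibitem[Plackett(1947)]{plackett1947}
R.~L. Plackett. Limits of the ratio of mean range to standard deviation. \emph{Biometrika}, 34:120--122, 1947.

\bibitem[Stolarsky(1973)]{stolarsky1973}
K.~B. Stolarsky. Sums of distances between points on a sphere. II. \emph{Proceedings of the American Mathematical Society}, 41:575--582, 1973.

\bibitem[Sz\'ekely and Rizzo(2013)]{szekely2013}
G.~J. Sz\'ekely and M.~L. Rizzo. Energy statistics: a class of statistics based on distances. \emph{Journal of Statistical Planning and Inference}, 143:1249--1272, 2013.

\end{thebibliography}

\clearpage
\appendix

\section{The optimum for equidistant inputs}
\label{app:main}

For $\theta\in[0,2\pi)$ and $t>0$, let $u_\theta=(\cos\theta,\sin\theta)^\top$ and $h_x(\theta,t)=\mathbf 1(u_\theta^\top x>t)$. We abbreviate $\int_0^{2\pi}\!\int_0^\infty f\,dt\,d\theta$ to $\intH f$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
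It suffices to consider $\rho$ with $S[\rho]<\infty$. Then $\E(\norm{X-y}-1)^2<\infty$ for some $y$, so $\E\norm{X}^2<\infty$. Translations preserve $S$, so we take $\E X=0$. This gives
\begin{equation}
\label{eq:expand}
S[\rho]=1+2\E\norm{X}^2-2\E\norm{X-Y}.
\end{equation}

\medskip
\noindent\textbf{Step 1: Pass to half-planes.}
Integrating over $t$ and adding the contributions of the opposite directions $\theta$ and $\theta+\pi$, we get for all $x,y\in\R^2$
\begin{align}
\intH|h_x-h_y|&=\int_0^\pi|u_\theta^\top(x-y)|\,d\theta=2\norm{x-y},\label{eq:crofton}\\
\intH t\,h_x&=\frac12\int_0^\pi(u_\theta^\top x)^2\,d\theta=R\norm{x}^2 .
\end{align}
Let $m(\theta,t)=\mathbb P(u_\theta^\top X>t)$. At each $(\theta,t)$, the variables $h_X$ and $h_Y$ are independent Bernoulli variables with mean $m$, so $\E|h_X-h_Y|=2m(1-m)$. By Tonelli's theorem,
\[
\E\norm{X-Y}=\intH m(1-m),\qquad \E\norm{X}^2=\intH\frac tR\,m .
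\]
Both integrals are finite, and Eq.~\ref{eq:expand} becomes
\begin{equation}
\label{eq:star}
S[\rho]=1+2\intH\Big[m^2-\Big(1-\frac tR\Big)m\Big].
\tag{$\star$}
\end{equation}

\medskip
\noindent\textbf{Step 2: Minimize the parabola.}
Over $m\ge0$, the bracket has the unique minimizer $m^*(t)=\frac12(1-t/R)_+$, where it equals $-m^*(t)^2$. Therefore
\[
S[\rho]\;\ge\;1-2\intH(m^*)^2
=1-\pi\int_0^R\Big(1-\frac tR\Big)^2dt
=1-\frac{\pi^2}{12},
\]
with equality if and only if $m=m^*$ almost everywhere.

\medskip
\noindent\textbf{Step 3: $\rho^*$ attains the bound.}
Let $X\sim\rho^*$ and fix $\theta$. For $|s|<R$, put $c=\sqrt{R^2-s^2}$. Integrating $\rho^*$ along the chord $u_\theta^\top x=s$ gives
\[
\frac{2}{\pi^2}\int_{-c}^{c}\frac{dv}{\sqrt{c^2-v^2}}=\frac2\pi=\frac1{2R}.
\]
So $\rho^*$ is a centered probability measure, and $u_\theta^\top X$ is uniform on $[-R,R]$. Hence $m=m^*$.

\medskip
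\noindent\textbf{Step 4: No other centered measure does.}
Suppose that $m=m^*$ almost everywhere. For almost every $\theta$, both tails $\mathbb P(u_\theta^\top X>t)$ and $\mathbb P(-u_\theta^\top X>t)$ then equal $m^*(t)$ for almost all $t>0$, and by right-continuity for all $t>0$. For these $\theta$, the projection $u_\theta^\top X$ is uniform on $[-R,R]$, so by Step~3 the characteristic functions of $\rho$ and $\rho^*$ agree on the line $\R u_\theta$. The union of these lines is dense. By continuity the characteristic functions agree everywhere, and $\rho=\rho^*$.
\end{proof}

\section{Finite configurations with noisy targets}
\label{app:finite}

The following inequality is also the basis of the proof in \citet{damrich2026}. Here it can be read off from~\eqref{eq:star}.

\begin{lemma}[Stability]
\label{lem:stability}
Every centered $\rho\in\mathcal P(\R^2)$ with finite second moment satisfies $S[\rho]-S^*\ge2D_E^2(\rho,\rho^*)$.
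\end{lemma}

\begin{proof}
Since $1-t/R\le2m^*$ and $m\ge0$, formula~\eqref{eq:star} and $S^*=1-2\intH(m^*)^2$ give
\[
S[\rho]-S^*\ge2\intH(m-m^*)^2 .
\]
Applying Eq.~\ref{eq:crofton} to each of the three terms of the energy distance gives
\[
D_E^2(\rho,\rho^*)=\intH\big[m(1-m^*)+m^*(1-m)-m(1-m)-m^*(1-m^*)\big]=\intH(m-m^*)^2 .\qedhere
\]
\end{proof}

The remaining argument, a comparison with a random sample, is that of \citet{damrich2026} in condensed form.

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
For a configuration $\mathbf Z$ of $n$ points, let $d(\mathbf Z)$ be the vector of its pairwise distances, and let $\rms{\cdot}$ be the root-mean-square norm over pairs $i<j$. If $\mathbf W$ consists of $n$ independent points from $\rho^*$, then $\E\rms{d(\mathbf W)-1}^2=S^*$. We can thus fix a configuration $\mathbf W$ with $\rms{d(\mathbf W)-1}\le\sqrt{S^*}$. For a global minimizer $\mathbf Z$, the triangle inequality and optimality give
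\[
\rms{d(\mathbf Z)-1}\le\rms{d(\mathbf Z)-D}+\Delta\le\rms{d(\mathbf W)-D}+\Delta\le\sqrt{S^*}+2\Delta .
\]
Two independent draws from $\mu$ pick the same index with probability $1/n$, so
\[
S[\mu]=\frac1n+\frac{n-1}{n}\rms{d(\mathbf Z)-1}^2
\le S^*+\frac{1-S^*}{n}+4\sqrt{S^*}\,\Delta+4\Delta^2 .
\]
The claim follows from Lemma~\ref{lem:stability} and $1-S^*=\pi^2/12$.
\end{proof}

\section{Higher embedding dimensions}
\label{app:higher}

\begin{proof}[Proof of Proposition~\ref{prop:higher}]
As in Appendix~\ref{app:main}, we take $\rho$ centered with $r^2=\E\norm{X}^2<\infty$. A point mass has $S=1$, so we may assume $r>0$. Let $u$ be uniform on the unit sphere, and redefine
\[
h_x(u,t)=\mathbf 1(u^\top x>t),\qquad
\intH f=\frac{4}{\E|u_1|}\,\E_u\int_0^\infty f\,dt .
\]
Pairing $u$ with $-u$ again gives $\intH|h_x-h_y|=2\norm{x-y}$. Hence $\E\norm{X-Y}=\intH m(1-m)$, where $m=\E_X h_X$.

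\medskip
\noindent\textbf{Step 1: Complete the square.}
Let $Z$ be uniform on the centered sphere of radius $r$. Put $q(t)=\mathbb P(Z_1>t)$ and $w=1-2q$. By rotation invariance, $\intH w\,h_x=\Phi(\norm{x}^2)$ for some function $\Phi$. Integrating the identity $m(1-m)=wm+q^2-(m-q)^2$ gives
\begin{equation}
\label{eq:sphere}
\E\norm{X-Y}=\E\,\Phi(\norm{X}^2)+\intH q^2-\intH(m-q)^2 .
\end{equation}
All terms are finite, because $m,q,w\in[0,1]$, $\intH m=2\E\norm{X}$, and $\intH q=2r$. When $\rho$ is the law of $Z$, Eq.~\ref{eq:sphere} reads $\gamma r=\Phi(r^2)+\intH q^2$.

\medskip
\noindent\textbf{Step 2: $\Phi$ is concave.}
The density of $Z_1$ is proportional to $(r^2-t^2)^{(p-3)/2}$ on $(-r,r)$, so it is non-increasing in $|t|$ for $p\ge3$. Since $w(t)=\mathbb P(|Z_1|\le t)$, the ratio $w(t)/t$ is non-increasing too. The function $\psi(s)=\int_0^{\sqrt s}w(t)\,dt$ has derivative $w(\sqrt s)/(2\sqrt s)$ and is therefore concave. So is $\Phi(s)$, which is a positive multiple of $\E_u\,\psi\big(s\,(u_1)_+^2\big)$.

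\medskip
\noindent\textbf{Step 3: Apply Jensen's inequality.}
We have $\E\,\Phi(\norm{X}^2)\le\Phi(r^2)$, so Step~1 gives $\E\norm{X-Y}\le\gamma r-\intH(m-q)^2$. By Eq.~\ref{eq:expand},
\[
S[\rho]\ge1-\frac{\gamma^2}{2}+2\Big(r-\frac\gamma2\Big)^2+2\intH(m-q)^2 .
\]
The uniform measure on the sphere of radius $\gamma/2$ has stress $1-\gamma^2/2$, again by Eq.~\ref{eq:expand}. Every centered minimizer therefore has $r=\gamma/2$ and $m=q$ almost everywhere. As in Step~4 of Appendix~\ref{app:main}, $u^\top X$ and $u^\top Z$ then have the same law for almost every $u$, and so $\rho$ is the law of $Z$.
\end{proof}

\end{document}
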